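# Variables, Inequalities and Gaps in Linear Models of Monotone Submodular Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone submodular objective on $n$ binary variables can be linearized in the original space or with the help of additional variables. We determine what such variables achieve in the worst case, up to factors polylogarithmic in $n$. Allow $k$ additional variables and $s$ inequalities, where $n^4\le s\le 2^n$, and let $N=n/\log s$. The best factor within which such models approximate the Lovász extension of every monotone submodular function is $N^{1/2}$ for $k\le N^{1/4}$, it is $(N/k)^{2/3}$ for $N^{1/4}\le k\le N^{1/2}$, and it is $N^{1/3}$ for $k\ge N^{1/2}$. The lower bounds hold for matroid rank functions and arbitrary linear models. The upper bounds are existence results, with real coefficients allowed.

**Key words:** extended formulations, submodular functions, polymatroids

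## 1 Introduction

An integer programming approach to a nonlinear objective starts with a decision on how many variables to spend on its linearization. Baumann and Buchheim [3] studied this decision for range assignment problems, where the objective is a sum of weighted maxima. They compared models with one additional variable per edge, with one per node, and with none besides the objective value. All three yield the same LP bound, namely the one given by the Lovász extension, but the smaller models need exponentially many inequalities. The intermediate model did best overall in their experiments. They also observed that their approach applies to any submodular objective, even when a discretization would be too large.

This leads to a quantitative question. Given a budget for variables and a budget for inequalities, how much of the LP bound of a submodular objective can be retained?

Earlier work answers parts of this question. Exact descriptions of matroid polytopes may need exponential size [13], and nearly exponential bounds for explicit matroids were obtained recently [17]. With polynomial size, a factor of about $\sqrt n$ is attainable, by ellipsoidal approximation [7], by greedy packings [4], or by general results on convex bodies [2]. Balcan and Harvey [1] showed that descriptions with polynomially many bits must lose about $n^{1/3}$. Less is known about the number of variables. Conforti, Di Summa and Faenza [5] bound it from below, for unions of polytopes, by counting the facets of a projection.

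In this paper, we determine the whole trade-off for monotone functions, up to polylogarithmic factors. With $s$ inequalities, $n^4\le s\le2^n$, and $N=n/\log s$, it reads as follows.

| additional variables | worst-case factor |
|---|---|
| $k\le N^{1/4}$ | $N^{1/2}$ |
| $N^{1/4}\le k\le N^{1/2}$ | $(N/k)^{2/3}$ |
| $k\ge N^{1/2}$ | $N^{1/3}$ |

For models of polynomial size, the first $n^{1/4}$ variables are thus essentially useless in the worst case, and so are all variables beyond the first $\sqrt n$. Counting facets cannot detect this. Eliminating $k$ variables leaves up to about $s^{k+1}$ inequalities, which only gives a lower bound of about $(N/(k+1))^{1/2}$. We show instead that the dual multipliers of a model with few variables can be recombined into an invalid inequality, unless the model is weak.

Section 2 introduces the models and states the main theorem. The upper bound is proved in Section 3 and the lower bound in Section 4.

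## 2 Models for Submodular Objectives

Let $f:2^E\to\mathbb R$ be monotone and submodular, with $f(\emptyset)=0$. We write $q(S)=\sum_{i\in S}q_i$ and $f(S\mid W)=f(S\cup W)-f(W)$, and $\log$ denotes the binary logarithm. The polymatroid and the Lovász extension of $f$ are
$$P(f)=\{q\ge0 \mid q(S)\le f(S)\text{ for all }S\subseteq E\},$$
$$\hat f(x)=\max_{q\in P(f)}q^\top x=\int_0^1 f(\{i\mid x_i\ge\theta\})\,d\theta\qquad(x\in[0,1]^E).$$
The epigraph of $\hat f$ is the convex hull of the epigraph of $f$ [9]. The vertices of $P(f)$ are the greedy vectors of the ordered subsets of $E$, and for $w\ge0$ we have [6]
$$\max\{q(E)\mid q\in P(f),\ q\le w\}=\min_{S\subseteq E}\big(f(S)+w(E\setminus S)\big).\tag{1}$$

### 2.1 The General Model

A *$(k,s)$-model* is a system of at most $s$ linear inequalities, with real coefficients, in variables $(x,y,z)\in[0,1]^E\times\mathbb R\times\mathbb R^k$. Let $\varphi(x)$ be the smallest feasible $y$ for a given $x$. The model has *gap* $K$ for $f$ if
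$$\hat f(x)/K\le\varphi(x)\le\hat f(x)\quad\text{for all }x\in[0,1]^E .$$
Under arbitrary further constraints on $x$, such a model retains at least a $1/K$ fraction of the LP bound used in [3]. Let $K(n,k,s)$ be the infimum of all $K$ such that every $f$ on $n$ elements has a $(k,s)$-model with gap $K$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $n\ge2$, $k\ge0$, $n^4\le s\le2^n$ and $N=n/\log s$,*
$$c\,(\log n)^{-2/3}\ \le\ \frac{K(n,k,s)}{\max\big\{N^{1/3},\ \min\{N^{1/2},\,(N/(k+1))^{2/3}\}\big\}}\ \le\ C(\log n)^C .$$
*The lower bound holds already for matroid rank functions.*

### 2.2 A Compact Model

Elements with $f(i)=0$ can be deleted. Let $w$ maximize $\sum_i\ln w_i$ over $P(f)$, a normalization that goes back to Lozanovskii [10]. The optimality condition reads
$$\sum_{i\in E}q_i/w_i\le|E|\quad\text{for all }q\in P(f).\tag{2}$$
For an integer $t\ge1$, the *compact model* consists of $y\ge w^\top x$ and of $y\ge a^\top x$ for the greedy vectors $a$ of all ordered sets with at most $t$ elements.

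**Lemma 1.** *The compact model has at most $1+(|E|+1)^t$ inequalities and gap $1+2\sqrt{|E|/t}$.*

*Proof.* Let $q\in P(f)$ and $\lambda=\sqrt{|E|/t}$. By (2), at most $|E|/\lambda=\lambda t$ entries satisfy $q_i>\lambda w_i$. Hence $q$ is dominated by $\lambda w$ plus $\lceil\lambda\rceil$ points of $P(f)$ with at most $t$ nonzero entries each. These points are convex combinations of the greedy vectors in the model. ∎

For range assignment objectives with $n$ edges, additional variables help from the start. Rounding costs to powers of two turns such an objective, up to a factor of four, into a nonnegative combination of unweighted maxima with at most $2n$ arguments in total. Give each maximum with more than $n/k$ arguments its own variable, pack the others into $O(k)$ groups with $O(n/k)$ arguments each, and apply Lemma 1 to every group. This yields gap $O(1+\sqrt{n/(kt)})$ with $O(k)$ variables. Theorem 1 shows that general objectives behave differently.

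### 2.3 An Extended Model

A *block polytope* is a set
$$Q=\{q\in\operatorname{conv}A_1+\dots+\operatorname{conv}A_M\mid Hq\le b\},$$
where the sets $A_j\subset\mathbb R^E_+$ are finite and contain $0$, and $b\ge0$. Its *order* is $M$ plus the number of rows of $H$. By LP duality, $y\ge\max_{q\in Q}q^\top x$ holds if and only if there are $z$ and $z'\ge0$ with
$$y\ge\sum_j z_j+b^\top z',\qquad z_j\ge a^\top(x-H^\top z')\quad\text{for all }j\text{ and }a\in A_j.\tag{3}$$
The number of additional variables in (3) is the order of $Q$. If $Q\subseteq P(f)$, then (3) is valid for the epigraph of $\hat f$. Without the matrix $H$, this is the shape of the intermediate model of [3].

## 3 Models with Few Variables

Let $L=\lceil\log n\rceil+C_0$, where the absolute constant $C_0$ is so large that $L$ absorbs all numerical constants below. We first treat functions whose singleton values lie in a polynomial range. In Sections 3.1 to 3.3 we assume
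$$|E|\le n,\qquad 1\le f(i)\le n^2,\qquad N'=|E|/t,\qquad K^2\le N'\le K^3,\qquad k'=N'/K^{3/2},\tag{4}$$
where $t\ge1$ is an integer. Our aim is gap $L^{O(1)}K$ with $L^{O(1)}k'$ variables.

### 3.1 Sampling

For a sum $Y$ of independent $[0,1]$-valued variables with mean $\mu$, the Chernoff bounds give
$$\Pr(Y\ge2\mu+a)\le e^{-a},\qquad\Pr(Y\le\mu/2-a)\le e^{-a}.\tag{5}$$
The next lemma combines them with Maurey's sampling argument [11].

**Lemma 2.** *Let $G_1,\dots,G_M$ be independent copies of a random set $G\subseteq E$, with $M\le nL^{20}$. With probability at least $1-2^{-L}$, for all $X\subseteq E$, $u\ge|X|$ and $0<\theta\le u$,*

(a) $\ \#\{j: |X\cap G_j|\ge\theta/4\}\ge\frac M2\Pr(|X\cap G|\ge\theta)-L^4u/\theta$,

(b) $\ \#\{j: |X\cap G_j|\ge\theta\}\le2M\Pr(|X\cap G|\ge\theta/4)+L^4u/\theta$.

*Proof.* Let $Y(Z,\ell)=\#\{j:|Z\cap G_j|\ge\ell\}$ and let $\mu(Z,\ell)$ be its mean. By (5) and a union bound, with the stated probability all $Z\subseteq E$ and $\ell>0$ satisfy
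$$\mu(Z,\ell)/2-8L|Z|\le Y(Z,\ell)\le2\mu(Z,\ell)+8L|Z|.$$
If $\theta\le L^2$, take $Z=X$ and $\ell=\theta$. Otherwise take $\ell=L^2/2$, and let $Z$ contain each element of $X$ independently with probability $L^2/\theta$. Except with probability $e^{-L^2/12}$, a set meeting $X$ in at least $\theta$ elements meets $Z$ in at least $\ell$ elements. With the same exception, a set meeting $X$ in fewer than $\theta/4$ elements does not. Taking expectations over $Z$ gives (a) and (b), with an error of at most $8L^3u/\theta+3Me^{-L^2/12}\le L^4u/\theta$. ∎

Let $\mathcal F$ be a list of subsets of $E$, possibly with repetitions, in which no element occurs more than $J$ times. We call $i$ *saturated* if it occurs exactly $J$ times, and we define
$$\nu_i=\frac1J\sum_{F\in\mathcal F,\ F\ni i}\mathbf 1_F .$$

**Lemma 3.** *Let $t\le g\le u\le n$ and $M=\lceil L^{11}u/g\rceil$. There are $M$ sublists of $\mathcal F$, with unions $G_1,\dots,G_M$, such that the following holds.*

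(a) *Every element occurs at most $L^{12}$ times in all sublists together.*

(b) *Let $X$ consist of saturated elements, with $u/L^3\le|X|\le u$ and $\nu_i(X)\le g$ for all $i\in X$. Then*
$$\sum_j\operatorname{conv}\{\mathbf 1_T\mid T\subseteq X\cap G_j,\ |T|\le t\}$$
*contains a vector with coordinate sum at least $tu/(gL^4)$ and with entries at most $L^{12}t/g$.*

*Proof.* Put each member of $\mathcal F$ into each sublist independently with probability $g/(uJ)$. By (5), there is an outcome satisfying both (a) and Lemma 2.

Let $Y=|X\cap G|$ for a random union $G$, and let $\mu=|X|g/u$, so that $g/L^3\le\mu\le g$. Saturation gives $\mathbb EY\ge\mu/2$. Since $\Pr(i,i'\in G)\le(g/u)\,\nu_i(i')+(g/u)^2$, we also have $\mathbb EY^2\le2\mu g$. The Paley–Zygmund inequality yields
$$\Pr\big(Y\ge g/(4L^3)\big)\ge1/(32L^3).$$
By Lemma 2(a), at least $M/(64L^3)-4L^7u/g\ge u/g$ of the sets $G_j$ meet $X$ in at least $g/L^4$ elements. For each of them, spread a mass of $t/L^4$ evenly over $X\cap G_j$. The entries of this vector are at most $t/g\le1$, so it belongs to the $j$-th summand. By (a), the sum of these vectors is as required. ∎

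### 3.2 Lists of Cheap Sets

Fix $\xi>0$ and an integer $u$ with $tK\le u\le|E|/K$. A *target* is a set $V$ with $|V|=u$ and $\xi\mathbf 1_V\in P(f)$. A polytope $Q\subseteq P(f)$ *serves* $V$ if some $q\in Q$ has $q(V)\ge\xi u/(KL^{35})$. We will serve all targets by polytopes of small total order. Define
$$m=\min\{u,k't\},\qquad g=\frac{K^2m}{N'},\qquad\omega=\frac{\xi u}{Km}.$$
Checking the cases $m=u$ and $m=k't$ against (4) gives
$$t\le\frac{tu}m\le g\le\min\{u,\,t\sqrt K\},\qquad\frac ug\le\frac mt\le k',\qquad\frac gm\ge\frac1K,\qquad\omega\le\xi.\tag{6}$$

Every target is contained in $E_0=\{i\mid f(i)\ge\xi\}$. A *scale* is a power of two $B$ with $1\le B\le m$. A set $F\subseteq E_0$ is *cheap* at scale $B$ if $|F|=B$ and $f(F)\le\omega B$.

For each scale, we build a list $\mathcal F$ of cheap sets, with $J=n$. We proceed in stages $h=h_0,2h_0,4h_0,\dots$, from $h_0=L^3t$ up to the first value $h\ge n$. In stage $h$, as long as possible, we append a cheap set $F$ that contains no saturated element and satisfies
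$$\sum_{F'\in\mathcal F}|F\cap F'|^2\le JBh.\tag{7}$$
Let $h(i)$ be the stage in which $i$ becomes saturated, with $h(i)=\infty$ if this never happens. Let $E_{B,h}=\{i\in E_0\mid h(i)=h\}$.

**Lemma 4.** *The final list at scale $B$ has the following properties.*

(a) *The class $E_{B,\infty}$ contains no cheap set.*

(b) *If $h_0<h<\infty$, every cheap $S\subseteq E_{B,h}$ satisfies $\sum_{F\in\mathcal F}|S\cap F|^2>JBh/2$.*

(c) *If $h<\infty$, then $\sum_{i\in E_{B,h}}\|\nu_i\|_2^2\le3h|E_0|$.*

*Proof.* The left-hand side of (7) never exceeds $JB^2$. Thus (7) is automatic in the last stage, which proves (a). For (b), note that $S$ had no saturated element at the end of stage $h/2$, so it violated (7) at that time. For (c), let $\mathcal F'$ be the list at the end of stage $h$. It contains all members that meet $E_{B,h}$. Using $|\mathcal F'|B\le J|E_0|$ and $B\le J$, we get
$$J^2\sum_{i\in E_{B,h}}\|\nu_i\|_2^2\le\sum_{F,F'\in\mathcal F'}|F\cap F'|^2\le|\mathcal F'|\,(B^2+2JBh)\le3J^2h|E_0|.\qquad∎$$

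Call $i\in E_0$ *regular* if $\|\nu_i\|_2^2\le L^3h(i)$ at every scale. There are at most $L$ scales and at most $L$ stages, so by (c) at least half of $E_0$ is regular. We remove the regular elements from $E_0$ and repeat the whole construction. After at most $L$ such *rounds*, every element has been regular exactly once.

Given a target $V$, we classify each $i\in V$ by the lists of the round in which it is regular:

- $i$ is *heavy* if at some scale it is saturated and $\nu_i(V)>\max\{g,\ h(i)u/(L^3m)\}$;
- $i$ is *spread* at scale $B$ if it is saturated at this scale and $\nu_i(V)\le g$;
- $i$ is *tame* if it is not heavy and not spread at any scale.

By (6), we have $g\ge h_0u/(L^3m)$. Hence, at every scale at which a tame element is saturated,
$$h(i)>h_0\quad\text{and}\quad\nu_i(V)\le h(i)u/m.\tag{8}$$
If $V$ has no heavy element, it contains a set $X_0$ of at least $u/(2L^2)$ elements that belong to one round and are either all spread at one scale or all tame.

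### 3.3 Three Classes of Polytopes

The three cases are handled by different polytopes. Heavy elements need no additional variables.

**Lemma 5.** *There are at most $L|E|$ points of $P(f)$ that together serve all targets with a heavy element.*

*Proof.* Fix an element $i$ and a scale, and consider the targets $V$ for which $i$ is heavy at this scale. By (6) and regularity,
$$\nu_i(V)^2\ge\frac{g\,h(i)\,u}{L^3m}\ge\|\nu_i\|_2^2\,\frac u{KL^6}.$$
Let $v$ be the point of minimum norm in the convex hull of their incidence vectors. Then $\xi v\in P(f)$. Each of these targets satisfies
$$v(V)\ge\|v\|_2^2\ge(\nu_i^\top v)^2/\|\nu_i\|_2^2\ge u/(KL^6).\qquad∎$$

For spread elements, we contract a random collection of cheap sets. This yields a lower bound on $f$ that is a sum over blocks.

**Lemma 6.** *For each round and scale, there is a block polytope of order $O(L^{11}k')$ that serves all targets whose set $X_0$ is spread in this round at this scale.*

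*Proof.* Apply Lemma 3 to the corresponding list. Its members are cheap, so $\sum_jf(G_j)\le L^{12}\omega|E|$. Select each $G_j$ independently with probability $p=g/(L^{17}Kt)\le1$, and let $W$ be the union of the selected sets. Then
$$\mathbb Ef(W)\le pL^{12}\omega|E|=\xi u/L^5.$$
Define $\bar f(S)=\mathbb Ef(S\mid W)$. Let $W_{<j}$ be the union of the selected sets with index below $j$. By submodularity,
$$f(S)\ge\sum_{j\text{ selected}}f(S\cap G_j\mid W_{<j}).$$
The selection of $j$ is independent of $W_{<j}$, and $W_{<j}\subseteq W$. Taking expectations thus gives $f(S)\ge p\sum_j\bar f(S\cap G_j)$. Consequently,
$$Q=p\sum_j\operatorname{conv}\big\{\tfrac\xi2\mathbf 1_T\ \big|\ T\subseteq G_j,\ |T|\le t,\ \tfrac\xi2\mathbf 1_T\in P(\bar f)\big\}\subseteq P(f).$$

Now consider $X_0$. We have $f(S\mid W)\ge\xi|S\cap X_0|-f(W)$ for all $S$. By (1), there is a point $q^W\le\xi\mathbf 1_{X_0}$ in $P(f(\cdot\mid W))$ with $q^W(E)\ge\xi|X_0|-f(W)$. Its mean $\bar q$ belongs to $P(\bar f)$. The set $X=\{i\mid\bar q_i\ge\xi/2\}$ therefore misses at most $2u/L^5$ elements of $X_0$, and $\frac\xi2\mathbf 1_T\in P(\bar f)$ for all $T\subseteq X$. Lemma 3(b) yields a point of $Q$, supported on $X$, with coordinate sum at least
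$$p\cdot\frac\xi2\cdot\frac{tu}{gL^4}=\frac{\xi u}{2KL^{21}}.\qquad∎$$

A set of tame elements overlaps little with the lists, whereas a cheap set overlaps much, by Lemma 4(b). A few random constraints can tell the two apart.

**Lemma 7.** *For each round, there are $L^{12}$ block polytopes of order $O(L^{11}k')$ that together serve all targets whose set $X_0$ is tame in this round.*

*Proof.* Apply Lemma 3 to the list of all singletons, with $J=1$ and with $tu/m$ in place of $g$. This gives $\lceil L^{11}m/t\rceil$ sets $G_j$. Let $E^*$ consist of the elements of $E_0$ with $h(i)\ne h_0$ at every scale. From now on, $J=n$ again.

Consider the triples $(B,h,\gamma)$ where $B$ is a scale, $h>h_0$ is a stage, and $\gamma\in\{h/4,h/2,h,\dots\}$ satisfies $\gamma\le B$. There are at most $L^3$ of them. For each triple, let $H$ be the union of a random sublist of the list at scale $B$, in which each member is kept independently with probability
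$$\sigma=\frac{\gamma t}{Jhm}.$$
Draw $L^{12}$ independent groups of $M'=\lceil L^6m/t\rceil$ independent copies of $H$. Fix an outcome for which Lemma 2 holds for each group and for all groups of the triple together. For $a=1,\dots,L^{12}$, let $Z_a$ consist of the points
$$q\in L^{-12}\sum_j\operatorname{conv}\{\mathbf 1_T\mid T\subseteq G_j\cap E^*,\ |T|\le t\}$$
that satisfy
$$q(H\cap E_{B,h})\le\gamma/16\quad\text{for every triple and every $H$ in its group $a$.}\tag{9}$$
Every $q\in Z_a$ has $q\le\mathbf 1$ and $q(E)\le m$. We claim that the polytopes $(\omega/L^2)Z_a$ are as required.

*They are contained in $P(f)$.* Suppose that $q\in Z_a$ and $S\subseteq E^*$ satisfy $q(S)>L^2f(S)/\omega$. As $f(S)\ge\xi\ge\omega$, there is a power of two $B\ge1$ with $B/2<f(S)/\omega\le B$. From $m\ge q(S)>L^2B/2$ we see that $B$ is a scale and that $q(S\cap E_{B,h})\ge LB/3$ for some $h$.

Pick each $i\in S\cap E_{B,h}$ independently with probability $q_i$. By (5) and (9), some outcome has at least $B$ elements, of which at most $\gamma/8+L^2<\gamma/4$ lie in any $H$ of group $a$ of any triple $(B,h,\gamma)$. Let $S'$ consist of $B$ of these elements. Then $S'$ is cheap, so $h<\infty$ by Lemma 4(a). Moreover, $h>h_0$ by the choice of $E^*$.

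Lemma 4(b) gives $\sum_F|S'\cap F|^2>JBh/2$. Members with $|S'\cap F|<h/4$ contribute at most $JBh/4$. Hence, for some $\gamma$, at least $JBh/(16L\gamma^2)$ members meet $S'$ in at least $\gamma$ elements. Since $B\le m$ and $t\le\gamma$, it follows that
$$\Pr(|S'\cap H|\ge\gamma)\ge\frac{Bt}{32L\gamma m}.$$
By Lemma 2(a), the number of sets $H$ in group $a$ with $|S'\cap H|\ge\gamma/4$ is at least $(L^5/64-L^4)B/\gamma>0$. This is a contradiction.

*They serve the targets.* By (8), we have $X_0\subseteq E^*$. Fix a triple and let $X'=X_0\cap E_{B,h}$. Again by (8),
$$\sum_F|X'\cap F|^2=J\sum_{i\in X'}\nu_i(X')\le Jhu^2/m.$$
Let $\gamma_1=L^{14}\gamma u/m$. Then $|X'\cap H|\le Y_0+Y_1$, where $Y_0$ sums $|X'\cap F|$ over the kept members with $|X'\cap F|\le\gamma_1$, and $Y_1$ does so over the other kept members. We have
$$\mathbb EY_0\le\sigma Ju\le\gamma_1,\qquad\mathbb EY_1\le\frac{\sigma Jhu^2}{m\gamma_1}=\frac{tu}{mL^{14}}.$$
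For $\theta\ge8L^2\gamma_1$, inequality (5) and Markov's inequality give
$$\Pr(|X'\cap H|\ge\theta/4)\le e^{2-L^2}+\frac{8tu}{\theta mL^{14}}.$$
By Lemma 2(b), at most $34L^4u/\theta$ sets $H$ from all groups together have $|X'\cap H|\ge\theta$.

Call $H$ *crowded* if $|X'\cap H|\ge8L^2\gamma_1$. Summing over dyadic ranges of $\theta$, the values $|X'\cap H|$ of all crowded sets add up to at most $L^6u$. Now sum over the triples and average over the groups. For some $a$, the crowded sets of group $a$ account for at most $u/L^3$ elements. Delete these elements from $X_0$. The remaining set $X$ has $|X|\ge u/L^3$, and all constraints of group $a$ satisfy $|X\cap H\cap E_{B,h}|\le8L^{16}\gamma u/m$.

Take the vector given for $X$ by Lemma 3(b) and multiply it by $L^{-29}$. The entries are now at most $m/(uL^{17})$, so (9) holds and the vector belongs to $Z_a$. Its coordinate sum is at least $m/L^{33}$. As $\omega m=\xi u/K$, the target is served. ∎

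### 3.4 The Complete Model

**Theorem 2.** *Under the assumptions (4), the function $f$ has a model with $L^{O(1)}k'$ additional variables, $L^{O(1)}|E|(n+1)^t$ inequalities, and gap $L^{O(1)}K$.*

*Proof.* Start with the compact model. For all powers of two $\xi\in[1/(4n),n^2]$ and $u\in[tK,|E|/K]$, add $y\ge q^\top x$ for the points $q$ of Lemma 5, and add the systems (3) for the polytopes of Lemmas 6 and 7. The size is as stated. The resulting function $\varphi$ is monotone, positively homogeneous, and at most $\hat f$.

Let $S\ne\emptyset$. In a greedy vector of $S$, the entries below $1/(2n)$ sum to at most $f(S)/2$. Grouping the other entries by magnitude, we find $V\subseteq S$ and powers of two $\xi$ and $u=|V|$ with $\xi\mathbf 1_V\in P(f)$ and $\xi u\ge f(S)/O(L)$. If $u<tK$, the sparse greedy vectors give $\varphi(\mathbf 1_V)\ge\xi\min\{t,u\}\ge\xi u/K$. If $u>|E|/K$, then (2) and the Cauchy–Schwarz inequality give $w(V)\ge\xi u^2/|E|\ge\xi u/K$. Otherwise $V$ is a target and is served. In all cases, $\varphi(\mathbf 1_S)\ge f(S)/(L^{O(1)}K)$.

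For fractional $x$, let $S_\theta=\{i\mid x_i\ge\theta\}$. The nonzero values of $f$ lie in $[1,n^3]$. Splitting the integral for $\hat f(x)$ into dyadic intervals above $\|x\|_\infty/n^3$ therefore shows that $\hat f(x)\le O(L)\max_\theta\theta f(S_\theta)$. Finally, $\varphi(x)\ge\theta\varphi(\mathbf 1_{S_\theta})$. ∎

**Corollary 1.** *The upper bound of Theorem 1 holds.*

*Proof.* We may assume that $n$ is large. Let $t=\lfloor\log s/(4\log n)\rfloor$, so that $n/t=O(N\log n)$. For a large constant $C_1$, let
$$K=\max\Big\{(n/t)^{1/3},\ \Big(\frac{L^{C_1}n}{t(k+1)}\Big)^{2/3}\Big\}.$$
If $K^2>n/t$, Lemma 1 suffices.

Otherwise, partition $E$ into the classes $E_j=\{i\mid n^{2j}\le f(i)<n^{2j+2}\}$. Then
$$f(S)\le\sum_jf(S\cap E_j)\le3f(S).$$
Indeed, if $j$ is the largest index of a class meeting $S$, the classes below $j-1$ contribute at most $n^{2j-1}\le f(S)$ in total. Apply Theorem 2, after scaling, to every class with more than $tK^2$ elements. Merge the other classes into at most $n/(tK^2)+1$ sets of size at most $2tK^2$, and apply Lemma 1 to the restriction of $f$ to each of them. Give each part its own objective variable, and require $y$ to be at least one third of their sum.

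The gap is $L^{O(1)}K$. There are $L^{O(1)}n/(tK^{3/2})$ additional variables, which is less than $k+1$ for a suitable $C_1$. There are at most $L^{O(1)}(n+1)^{t+1}\le s$ inequalities. ∎

## 4 Lower Bounds

A *random set of density $p$* contains each of the $n$ elements of $E$ independently with probability $p$.

### 4.1 A Class of Matroids

We use a variant of the matroids of Balcan and Harvey [1]. The construction is theirs, and we include a proof for the parameters needed here.

**Lemma 8.** *Let $r$ be a sufficiently large even integer, let $D\ge1$, and let $n\ge80D^2r$. Let $\mathcal E$ be a collection of events, each of probability at least $\varepsilon$ for a random set of density $\pi=Dr/n$. Assume $\varepsilon e^{r/8}\ge2+\ln|\mathcal E|$. Then there are a matroid rank function $f$ and a number $m$ with $n/(160D^2)\le m\le n/(80D^2)$ such that*

(a) *$f(E)\le m$;*

(b) *every event in $\mathcal E$ contains a set $U$ with $f(U)\le r$;*

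(c) *a random set of density $p=m/(2n)$ is independent with probability at least $0.9$.*

*Proof.* Let $\tau=\lfloor n/(40D^2r)\rfloor$ and $m=\tau r/2\ge r$. Draw $\lfloor e^{r/8}\rfloor$ independent random sets $U_j$ of density $\pi$. With probability at least $1-1/e$, every event contains one of them.

For an index set $J$, let $U(J)=\bigcup_{j\in J}U_j$ and $\Delta(J)=\sum_{j\in J}|U_j|-|U(J)|$. An element lying in $\ell\ge2$ of these sets contributes $\ell-1$ to $\Delta(J)$. For $|J|\le2\tau$, this gives
$$\mathbb E\,e^{\Delta(J)}\le\Big(1+\sum_{\ell\ge2}\frac{(|J|\pi)^\ell e^{\ell-1}}{\ell!}\Big)^n\le e^{5n(|J|\pi)^2}\le e^{r|J|/4}.$$
By union bounds, we may thus also assume that $\Delta(J)\le r|J|/2$ whenever $|J|\le2\tau$, and that $|U_j|\le3Dr$ for all $j$. Define
$$h(S,J)=|S\cup U(J)|-\sum_{j\in J}(|U_j|-r),\qquad f(S)=\min\Big\{m,\ \min_{|J|\le\tau}h(S,J)\Big\}.$$
The function $h$ is jointly submodular in $(S,J)$, and
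$$h(S,J)\ge|S\setminus U(J)|+r|J|/2\quad\text{for }|J|\le2\tau.\tag{10}$$
So $f$ is integer-valued and monotone, with $0\le f(S)\le|S|$.

If $f(S)=m$ or $f(S')=m$, the submodular inequality for $S,S'$ follows from monotonicity. Otherwise, take minimizers $J,J'$ and use the submodularity of $h$. If $|J\cup J'|>\tau$, then (10) still gives $h(S\cup S',J\cup J')\ge m\ge f(S\cup S')$. Hence $f$ is a matroid rank function.

Properties (a) and (b) hold because $f\le m$ and $h(U_j,\{j\})=r$. By (10), a set $V$ is independent if $|V|\le m$ and $|V\cap U_j|\le r/2$ for all $j$. At density $p$, these sizes have means $m/2$ and at most $3r/160$, respectively. So (c) follows from the Chernoff bounds and a union bound. ∎

### 4.2 Models with Many Variables

The first bound is a counting argument, in the spirit of [1, 13]. We use that $\ell$ real polynomials of degree at most $d$ in $v$ variables have at most $(O(d\ell))^v$ sign patterns [12, 16].

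**Theorem 3.** *For $n\le s\le2^n$, there is a matroid rank function for which every model with $s$ inequalities, and any number of variables, has gap $\Omega(N^{1/3})$.*

*Proof.* By keeping a basis of the columns of $z$, we may assume $k\le s$. Whether $\varphi(\mathbf 1_S)\le r$ is a question of linear feasibility. By Farkas' lemma and Cramer's rule, the answer is determined by the signs of the minors of the augmented matrix. Over all $S$, these minors are $2^{O(s)}$ polynomials of degree $O(s)$ in the $O(s^2)$ coefficients of the model. Hence, for fixed $r$, all models together produce only $2^{O(s^3)}$ events $\{S\mid\varphi(\mathbf 1_S)>r\}$.

Apply Lemma 8 to those of them that have probability at least $1/2$, with a sufficiently large $r=\Theta(\log s)$ and with $D=(n/(320r))^{1/3}$. We may assume $D\ge1$, since the claim is trivial otherwise. Note that $\pi\le p$.

For a model of the resulting $f$, the event $\{S\mid\varphi(\mathbf 1_S)>r\}$ contains no set of rank at most $r$. Its probability is therefore below $1/2$. By (c) and a Chernoff bound, there is an independent set $S$ with $|S|\ge Dr/2$ and $\varphi(\mathbf 1_S)\le r$. The gap is at least $D/2$. ∎

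### 4.3 Models with Few Variables

Our main tool is the change of density of Lewis [8]. For nonzero vectors $v_l$ spanning a space of dimension $\kappa$, it provides a positive probability vector $d$ and an isomorphism $T$ onto $\mathbb R^\kappa$ such that the vectors $\psi_l=Tv_l/d_l$ satisfy
$$\sum_ld_l\,\psi_l\psi_l^\top=I\quad\text{and}\quad\|\psi_l\|_2^2=\kappa.$$
If zero vectors are present, we give them total probability $1/2$ and rescale, so that $\|\psi_l\|_2^2\le2\kappa$. Sampling from this density is familiar from embeddings of subspaces of $L_1$ [15]. We also need two elementary estimates.

**Lemma 9.** *Let $V$ be a random set of density $p$, and let $0\le F(V)\le20s$ and $\mathbb EF\le2$. Then the numbers $\delta_i=\mathbb E[F\mid i\in V]-\mathbb EF$ satisfy*
$$\sum_i\frac{\delta_i^2}{4+|\delta_i|}\le\frac{2\ln(10s)}p.$$

*Proof.* We may assume $\mu=\mathbb EF>0$. The distribution with density $F/\mu$ has relative entropy at most $\ln(20s/\mu)$. With respect to a product measure, the relative entropy is at least the sum of the relative entropies of the marginals. The $i$-th marginal is $p(1+\epsilon_i)$ with $\epsilon_i=\delta_i/\mu$, and it contributes at least $p\epsilon_i^2/(2+|\epsilon_i|)$. Multiply by $\mu/p$ and use $\mu\le2$. ∎

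**Lemma 10.** *Let $(X_j,\theta_j)$, $j\le M$, be independent copies of a pair $(X,\theta)$ of real random variables with finite range. If $|\theta|\le1$ and $\mathbb E\theta^2\le1/(2M)$, then $M|\mathbb EX\theta|\le2\,\mathbb E|\sum_jX_j|$.*

*Proof.* The complex number $\chi=\sqrt{1-\theta^2}+\mathrm i\theta$ has modulus one, and $|\mathbb E\chi|\ge1-1/(2M)$. Thus
$$\mathbb E\Big|\sum_jX_j\Big|\ge\Big|\mathbb E\Big[\sum_jX_j\prod_{j'}\chi_{j'}\Big]\Big|=M\,|\mathbb EX\chi|\,|\mathbb E\chi|^{M-1}\ge\frac M2|\mathbb EX\theta|.\qquad∎$$

**Theorem 4.** *For $n\le s\le2^n$ and $k\ge0$, there is a matroid rank function for which every $(k,s)$-model has gap*
$$\Omega\Big(\min\Big\{\Big(\frac N{\log n}\Big)^{1/2},\ \Big(\frac N{(k+1)\log n}\Big)^{2/3}\Big\}\Big).$$

*Proof.* For a small constant $c_0$, let
$$D=c_0\min\Big\{\Big(\frac N{\log n}\Big)^{1/4},\ \Big(\frac N{(k+1)\log n}\Big)^{1/3}\Big\},$$
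and let $r$ be the smallest even integer with $r\ge N/D^4$. We must show that the gap is $\Omega(D^2)$, so we may assume $D\ge13$. In particular, $n$ is large and $k<n$.

Let $\mathcal E$ consist of all events of probability at least $n^{-4}$, at density $\pi=Dr/n$, that are defined by at most $n^3$ inequalities of degree at most two in $\mathbf 1_U$. Counting sign patterns gives $\ln|\mathcal E|=O(n^6)$. Since $r\ge c_0^{-4}\log n$, Lemma 8 applies and yields $f$, $m$ and $p$. Consider a $(k,s)$-model with gap $K$ for $f$.

*Step 1: dual multipliers.* After translating $z$, the origin is feasible. Write the constraints that are tight at the origin, including $x\ge0$, as $a_l^\top x\le c_l^\top(y,z)$. There are at most $2s$ of them. Put $A\alpha=\sum_l\alpha_la_l$ and $C\alpha=\sum_l\alpha_lc_l$, and let $e_0$ be the unit vector for $y$. As $\varphi\le\hat f$,
$$\alpha\ge0,\quad\gamma\ge0,\quad C\alpha=\gamma e_0\quad\Longrightarrow\quad(A\alpha)(S)\le\gamma f(S)\ \text{ for all }S.\tag{11}$$
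For $q\in P(f)$, the inequality $y\ge q^\top x/K$ is valid for the model and tight at the origin. Hence some $\alpha\ge0$ satisfies $A\alpha=q/K$ and $C\alpha=e_0$.

Let $V$ be a random set of density $p$. Choose such multipliers $\alpha^V$ for $q=\mathbf 1_V$ if $V$ is independent, and for $q=0$ otherwise. Let $\bar\alpha=\mathbb E\alpha^V$, so that $0\le KA\bar\alpha\le p\mathbf 1$. Discard all indices with $\bar\alpha_l=0$.

Call $V$ *good* if it is independent and $\alpha^V\le20s\bar\alpha$. By Lemma 8(c) and Markov's inequality, this has probability at least $0.8$. Let $\tilde\alpha^V=\alpha^V$ for good $V$, and $\tilde\alpha^V=\bar\alpha$ otherwise. Define
$$\Delta_i=\mathbb E[\tilde\alpha^V\mid i\in V]-\mathbb E\tilde\alpha^V,\qquad\delta_i(l)=(\Delta_i)_l/\bar\alpha_l .$$
Then $C\Delta_i=0$ and
$$\Pr(V\text{ good}\mid i\in V)-2p\le K(A\Delta_i)_i\le1.$$
By the Cauchy–Schwarz inequality, $\sum_i\Pr(V\text{ not good}\mid i\in V)\le\sqrt{0.2\,\mathbb E|V|^2}/p\le n/2$. Therefore
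$$\sum_i(A\Delta_i)_i\ge n/(4K).\tag{12}$$
Split $\delta_i=\delta_i^0+\delta_i^+$, where $\delta_i^+$ retains the values above $2$. Then $|\delta_i^0|\le2$. Lemma 9, applied to $\tilde\alpha^V_l/\bar\alpha_l$, gives
$$\sum_i\delta_i^+(l)\le\eta n\quad\text{and}\quad\sum_i\delta_i^0(l)^2\le\eta n\quad\text{for all }l,\tag{13}$$
where $\eta=O(\log s/m)=O(D^2/N)$.

*Step 2: repairing multipliers.* Apply the change of density to the vectors $\bar\alpha_lc_l$, so that $\kappa\le k+1$. Write $\mathbb E_d$ for the mean over $l$ with respect to $d$. Put $\tilde a_l=\bar\alpha_la_l/d_l$ and $\bar\psi=\mathbb E_d\psi=Te_0$. By Carathéodory's theorem, there is a distribution $d'$ on a set $\Lambda$ of $O(n^2)$ indices under which $\psi$, $\psi\psi^\top$ and $\tilde a$ have the same means as under $d$. Define
$$b(l)=\tilde a_l-\mathbb E_{d'}[\tilde a\psi^\top]\,\psi_l\in\mathbb R^E,\qquad\|v\|_\Lambda=\max_{l\in\Lambda}|\psi_l^\top v|.$$
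We claim that, for $\gamma\ge0$ and any function $\beta\ge-\gamma$ of $l$,
$$\mathbb E_d[\beta b](S)\le\big(\gamma+\|\mathbb E_d[\beta\psi]\|_\Lambda\big)f(S)\quad\text{for all }S.\tag{14}$$
To see this, let $v=\mathbb E_d[\beta\psi]$ and $\gamma'=\gamma+\|v\|_\Lambda$. The measure
$$(\beta+\gamma)\,d+(\|v\|_\Lambda-\psi^\top v)\,d'$$
is nonnegative. It integrates $\psi$ to $\gamma'\bar\psi$, and it integrates $\tilde a$ to $\mathbb E_d[\beta b]+\gamma'A\bar\alpha$. Multiplying its weights by $\bar\alpha_l/d_l$ gives multipliers as in (11). Since $A\bar\alpha\ge0$, the claim follows.

Let $I$ be the set of all $i$ with $\mathbb E_d\delta_i^+\le16\eta$ and $\mathbb E_d(\delta_i^0)^2\le16\eta$. By (13), it misses at most $n/8$ elements. From $C\Delta_i=0$ we get $(A\Delta_i)_i=\mathbb E_d[\delta_ib_i]$. Thus (12) implies
$$\sum_{i\in I}\mathbb E_d[\delta_i^0b_i]+\sum_{i\in I}\mathbb E_d[\delta_i^+b_i]\ge\frac n{8K}.\tag{15}$$

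*Step 3: the first sum is $O(m)$.* Let $M=\lceil\kappa\log n\rceil$. For small $c_0$, we have $8\eta M\le1$. Draw $l_1,\dots,l_M$ independently from $d$, and let $\beta+1$ be the density of their empirical distribution with respect to $d$.

For $l\in\Lambda$, the variable $\psi_l^\top\psi$ has absolute value and second moment at most $2\kappa$. By Bernstein's inequality, $\|\mathbb E_d[\beta\psi]\|_\Lambda$ has expectation $O(1)$. Apply (14) with $\gamma=1$ to the set of positive coordinates of $\mathbb E_d[\beta b]$. As this vector has mean zero, we obtain
$$\sum_i\mathbb E\Big|\sum_{j\le M}\big(b_i(l_j)-\mathbb E_db_i\big)\Big|=O(Mm).$$
Lemma 10, with $\theta=\delta_i^0/2$, now gives
$$\sum_{i\in I}\big|\mathbb E_d[\delta_i^0(b_i-\mathbb E_db_i)]\big|=O(m).$$
It remains to account for the means. We have $\|\bar\psi\|_2\le1$, so (14) with $\beta=\pm1$ gives $\|\mathbb E_db\|_1=O(\sqrt\kappa\,m)$. Since $|\mathbb E_d\delta_i^0|\le4\sqrt\eta$ for $i\in I$, and $\kappa\eta\le1$, the means contribute $O(m)$ as well.

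If the first sum in (15) is at least $n/(16K)$, then $K=\Omega(n/m)=\Omega(D^2)$ and we are done. We may therefore assume that the second sum is at least $n/(16K)$, and also that $K\le n$.

*Step 4: the second sum yields an inequality on a set of low rank.* For a random set $U$ of density $\pi$, define
$$\beta_U=\sum_{i\in I}(\mathbf 1_U(i)-\pi)\,\delta_i^+,\qquad v_U=\mathbb E_d[\beta_U\psi],\qquad\Psi(U)=\mathbb E_d[\beta_Ub](U).$$
By (13), $\beta_U\ge-\pi\eta n$. So (14) gives
$$\Psi(U)\le(\pi\eta n+\|v_U\|_\Lambda)\,f(U).\tag{16}$$
Only the diagonal terms contribute to the mean of $\Psi$, so that
$$\mathbb E\Psi=\pi(1-\pi)\sum_{i\in I}\mathbb E_d[\delta_i^+b_i]\ge\frac{\pi n}{32K}.$$

For $l\in\Lambda$, write $\psi_l^\top v_U=\sum_{i\in I}(\mathbf 1_U(i)-\pi)\lambda_i$ with $\lambda_i=\mathbb E_d[\delta_i^+\,\psi_l^\top\psi]$. Then $|\lambda_i|\le32\kappa\eta$. By the Cauchy–Schwarz inequality and (13),
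$$\sum_{i\in I}\lambda_i^2\le16\eta\sum_{i\in I}\mathbb E_d[\delta_i^+(\psi_l^\top\psi)^2]\le32\kappa\eta^2n.$$
Since $\pi n=Dr\ge N/D^3\ge\kappa\log n$, Bernstein's inequality gives $\|v_U\|_\Lambda\le C_2\pi\eta n$ except with probability $n^{-4}$, for an absolute constant $C_2$.

Moreover, (16) shows that $\Psi\le33\kappa\eta n^2\le5n^2$ always. Hence $\Psi\ge\pi n/(64K)$ has probability at least $1/(320n^3)\ge2n^{-4}$. The event
$$\Psi(U)\ge\frac{\pi n}{64K},\qquad\|v_U\|_\Lambda\le C_2\pi\eta n$$
thus has probability at least $n^{-4}$. It is defined by one quadratic and $O(n^2)$ linear inequalities, so it belongs to $\mathcal E$ and contains a set $U$ with $f(U)\le r$. For this set, (16) yields $1/(64K)\le(1+C_2)\eta r=O(D^{-2})$. ∎

Theorems 3 and 4 give the lower bound of Theorem 1. Together with Corollary 1, this completes its proof.

## 5 Conclusion

We determined, up to polylogarithmic factors, how the worst-case gap of a linear model for a monotone submodular objective depends on its numbers of variables and inequalities. The result supports the use of models of intermediate dimension. At polynomial size, about $\sqrt n$ additional variables achieve the optimal exponent $1/3$, while $n^{1/4}$ variables do not improve on the exponent of the compact model.

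Some questions remain. Our models are not constructed efficiently, and in general they cannot be, because polynomially many value queries do not give a factor $o(\sqrt{n/\log n})$ [14]. Explicitly given classes of objectives may admit efficient constructions. We have made no attempt to reduce the logarithmic factors. Finally, the proof of Theorem 4 uses accuracy at fractional points, and the trade-off may be different for models that need to be accurate at binary points only.
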